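# Learning Concepts That Change by a Local Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner receives one random, correctly labelled example of each concept in a sequence. The concepts belong to a known class on a countable domain, and each is obtained from its predecessor by a known law. Bartlett, Ben-David and Kulkarni stated a sample size bound for walks on a graph of concepts in terms of the outdegree and the VC-dimension. We show that this bound fails even for outdegree one. We then find what replaces it for *$r$-local* laws, in which each new label depends on at most $r$ old labels. In the worst case over distributions, $r$-local laws with $r\ge2$, and classes of Littlestone dimension $k$, the optimal expected error over $n$ trials is $\min\{1,((\log r)^{k-1}/n)^{1/k}\}$, up to a factor $O(k)$. This holds for both estimation and prediction, with unrestricted hypotheses. We also determine the exponent for each infinite class, once $r$ exceeds a constant depending on the class. If the Littlestone dimension is finite, the worst-case error is $n^{-1/\rho}$ up to a logarithmic factor, where the integer $\rho$ is the thicket density. Otherwise it does not tend to zero.

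**Keywords:** changing concepts, sample complexity, Littlestone dimension, estimation, prediction

## 1. Introduction

Suppose that a concept changes according to a law that the learner knows exactly. The concept might be the set of active nodes of a network with known wiring, or the set of occupied cells of a cellular automaton. Only the initial concept is unknown, so one might expect the problem to be as easy as learning a fixed concept. But the law can keep moving information from parts of the domain that are never sampled to parts that are sampled often. This paper asks how long it can go on doing so.

We use the model of Bartlett, Ben-David and Kulkarni (2000). In trial $t$ a point $x_t$ is drawn from a fixed distribution and labelled by a concept $f_t$ from a class $F$. The sequence $(f_1,\dots,f_n)$ belongs to a known set of legal sequences. There are two tasks.

**Estimation.** Approximate the whole sequence after seeing all $n$ examples.

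**Prediction.** Approximate each $f_t$ using only the earlier examples.

Bartlett et al. describe the structure of change by a directed graph on $F$. Their Theorem 5(2) concerns walks that use at most $\Delta$ edges per trial on average, in a graph of outdegree $O$. It asserts that if
$$\epsilon>8\Delta\log(2eO/\Delta), \tag{1}$$
then every consistent algorithm attains error $\epsilon$ from a sample of size linear in the VC-dimension. The paragraph before that theorem asserts that unrestricted walks can be estimated if the VC-dimension is finite and the number of walks from each node grows polynomially.

Both assertions are false (Theorem 4). The proof multiplies the number of walks from one node by the number of restrictions of $F$ to the sample. However, concepts that agree on the sample may have successors that disagree on it.

A count of this kind is valid if each new label depends on a single old label. We study laws in which it depends on at most $r$ old labels, for $r\geq 2$. Put
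$$\psi_k(n,r)=\min\left\{1,\left(\frac{(\log r)^{k-1}}{n}\right)^{1/k}\right\}.$$
In the results below, errors are expected errors in the worst case over distributions and legal sequences, and hypotheses need not belong to $F$.

1. For every class of Littlestone dimension at most $k$ and every $r$-local law, prediction is possible with error at most $50\psi_k(n,r)$. For one such class, of VC-dimension one, and one such law, the estimation error is at least $\psi_k(n,r)/(64k)$ for all $n$ (Theorems 13 and 6). For fixed $k$ and small $\epsilon$, the sample complexity is therefore $\Theta(\epsilon^{-k}(\log r)^{k-1})$.

2. Fix any infinite class and any sufficiently large $r$, and take the worst $r$-local law for each $n$. If the class has finite thicket density $\rho$, both errors are $\Omega(n^{-1/\rho})$ and $O((\log n/n)^{1/\rho})$. Otherwise, which happens exactly when the Littlestone dimension is infinite, both are at least $1/8$ (Theorems 8 and 13). Up to logarithmic factors, the possible rates are thus $n^{-1},n^{-1/2},n^{-1/3},\dots$ and $1$.

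3. For graphs generated by $O$ local laws on a class of Littlestone dimension $k$, condition (1) does suffice, with a sample size exponential in $k$. Exponential size is necessary for suitable fixed values of the other parameters (Theorems 14 and 9).

We do not close the factor $O(k)$ in the first result or the factor $(\log n)^{1/\rho}$ in the second.

Work on concept drift, such as that of Helmbold and Long (1994) and Hanneke, Kanade and Yang (2015), restricts the size of the changes and obtains bounds in terms of the VC-dimension. Raman, Subedi and Tewari (2025) study a problem complementary to ours, in which the state of a dynamical system is fully observed and its law is unknown.

For noisy observations of a deterministic system, McGoff and Nobel (2020) prove consistency under a zero-entropy hypothesis, and Lalley and Nobel (2006) give obstructions to recovering chaotic orbits. A qualitative ancestor of our upper bound is the classical fact that a continuous map of a countable compact metric space has zero topological entropy. That fact gives no rate. Thicket density is due to Bhaskar (2021), who identified it with a rank of Shelah (1990). We know of no earlier work connecting it with the rate of learning a changing concept.

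Section 2 gives the definitions. Section 3 proves the lower bounds, all of which hold for estimation. Section 4 proves the upper bounds for prediction and then returns to slow walks. Two combinatorial lemmas are proved in the appendices.

## 2. Basic notation

The domain $X$ is countable, and $F$ is a nonempty class of functions from $X$ to $\{0,1\}$. We identify functions with subsets of $X$. We write $[B]=\{1,\dots,B\}$, and logarithms are to base 2.

Let $F_n\subseteq F^n$ be a set of legal sequences. For $x\in X^n$ and a distribution $P$, put
$$F_{n|x}=\{(f_1(x_1),\dots,f_n(x_n)):\bar f\in F_n\},\qquad \bar d_P(\bar h,\bar f)=\frac1n\sum_{t=1}^nP\{h_t\ne f_t\}.$$
Let $\operatorname{Est}(F_n)$ be the infimum, over algorithms that map the labelled sample to a sequence $\bar h$ of binary functions, of
$$\sup_P\ \sup_{\bar f\in F_n}\ E_{x\sim P^n}\,\bar d_P(\bar h,\bar f).$$
Define $\operatorname{Pred}(F_n)$ in the same way, with $h_t$ depending only on the first $t-1$ examples. Then $\operatorname{Est}\le\operatorname{Pred}$. If a prediction strategy makes at most $M$ mistakes $h_t(x_t)\neq f_t(x_t)$ for every $x$ and every legal $\bar f$, then $\operatorname{Pred}(F_n)\le M/n$.

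An algorithm *$(\epsilon,\delta)$-estimates* $F_n$ if, for all $P$ and all legal $\bar f$, the probability that $\bar d_P(\bar h,\bar f)\ge\epsilon$ is less than $\delta$. This implies $\operatorname{Est}(F_n)<\epsilon+\delta$. An algorithm is *consistent* if it returns a legal sequence that agrees with the sample.

**Definition 1.** A *law* is a map $T:\{0,1\}^X\to\{0,1\}^X$. It is *$r$-local* if for every $x$ there is a set of at most $r$ points such that the values of $f$ on that set determine $(Tf)(x)$. We write
$$F_n(T)=\{\bar f\in F^n:f_{t+1}=Tf_t\text{ for all }t<n\}.$$
The *graph of $T$* has an edge $(f,Tf)$ whenever both ends are in $F$, so its outdegree is at most one.

For any directed graph $G$ on $F$, with shortest path distance $d_G$, the set $F_n(G,\Delta)$ of *slow walks* consists of the sequences with $\sum_{t<n}d_G(f_t,f_{t+1})\le\Delta(n-1)$.

The *Littlestone dimension* $\operatorname{Ldim}(F)$ is the supremum of the depths of complete binary decision trees, querying points of $X$, in which every leaf is reached by a member of $F$. It equals the optimal mistake bound for learning a fixed member of $F$ online (Littlestone, 1988). In particular, a class of sets of size at most $k$ has Littlestone dimension at most $k$.

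**Definition 2.** Fix $B\ge2$. The empty class has rank $-1$, and every nonempty class $V$ has $\operatorname{rk}_B(V)\ge0$. We put $\operatorname{rk}_B(V)\ge k+1$ if there is a list of labelled points $(x_1,y_1),\dots,(x_B,y_B)$ such that, for every $j\in[B]$, the class
$$V_j=\{f\in V:f(x_i)=y_i\text{ for all }i<j,\ f(x_j)\ne y_j\}$$
has $\operatorname{rk}_B(V_j)\ge k$. The *thicket density* of $F$ is $\rho(F)=\min_B\operatorname{rk}_B(F)$.

Bhaskar defines thicket density as the growth exponent of the number of reachable leaves of a decision tree. We use only the rank form above, and note the equivalence in Appendix B.

The rank is nondecreasing in $V$ and nonincreasing in $B$. Since $x_1$ separates $V_1$ from $V_2$, we have $\rho(F)\le\operatorname{Ldim}(F)$. Following one branch of a Littlestone tree for $B$ steps shows inductively that $\operatorname{Ldim}(F)\ge kB$ implies $\operatorname{rk}_B(F)\ge k$. Thus $\rho(F)$ is finite exactly when $\operatorname{Ldim}(F)$ is. Every infinite class has $\rho\ge1$, since it can be split repeatedly while keeping an infinite side.

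The *product* of $d$ copies of a class consists of all choices of one concept on each of $d$ disjoint copies of the domain. A law acts on each copy separately, which preserves locality.

## 3. Sequence estimation

All our lower bounds use the following observation. It applies even to randomized algorithms that know $P$.

**Lemma 3.** *Let $Z$ be a set of $d$ points, and let $\bar f$ be a random member of $F_n$. Suppose that each entry of the array $(f_t(z))_{t\in[n],z\in Z}$ is either a constant or a copy of one of a family of independent fair bits. If $N$ entries are not constant, and each bit is copied at most $s$ times, then*
$$\operatorname{Est}(F_n)\ge\frac{N}{2nd}\left(1-\frac sd\right).$$

**Proof:** Let $P$ be uniform on $Z$, and consider a nonconstant entry. With probability at least $1-s/d$, no copy of its bit is sampled. Given this event, the algorithm gets the entry wrong with probability $1/2$. Each entry has weight $1/(nd)$ in $\bar d_P$. □

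We begin with the counterexample, which uses the familiar tent map.

**Theorem 4.** *For every integer $s\ge1$ there are a class $F$ of VC-dimension $2s$ and a 2-local law $T$, with graph $G$ of outdegree one, such that $\operatorname{Est}(F_n(G,1/s))\ge1/4$ for all $n$. For $s=1$ we also have $\operatorname{Est}(F_n(T))\ge1/4$ for all $n$.*

**Proof:** On the dyadic rationals in $(0,1)$, consider the thresholds $f_\theta=\{x:x<\theta\}$ with $\theta\in(0,1)$ irrational. Let $\tau(\theta)=1-|2\theta-1|$. Then
$$x<\tau(\theta)\iff x/2<\theta<1-x/2. \tag{2}$$
So the 2-local law $(Tf)(x)=f(x/2)(1-f(1-x/2))$ sends $f_\theta$ to $f_{\tau(\theta)}$.

The map $\tau$ sends each half of the interval onto the whole interval. Choosing preimages backwards, we see that every finite binary word occurs as the sequence of labels of the point $1/2$ along some orbit.

Take the product of $d=2s$ copies, and let $Z$ contain the point $1/2$ of each copy. Choose orbits whose labels on $Z$ are independent fair bits, and apply the law after every $s$ trials. Lemma 3 applies with $N=nd$. □

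The values $\Delta=2^{-10}$, $O=1$ and $\epsilon=1/8$ satisfy (1). Yet no algorithm $(1/8,1/8)$-estimates these walks from any number of examples. This contradicts Theorem 5(2) of Bartlett et al. The case $s=1$ contradicts their assertion about polynomially many walks.

Thresholds have infinite Littlestone dimension. The next construction uses sets of at most $k$ points, which we think of as tokens moving in a network. The position of the top token records a long word. This token sends the word, one block at a time, to a token on the next level, which subdivides it further. Bounded indegree forces a delay at each transfer, but the delay is paid only once per block. The same economy underlies hierarchical memory with block transfer (Aggarwal, Chandra, & Snir, 1987).

**Lemma 5.** *Let $k,n\ge1$ and $r\ge2$. There are a finite directed network of indegree at most $r$, a site $o$ in it, and a set $\Sigma$ of nonempty lists of at most $k$ distinct sites, with the following properties.*

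1. *The map $S$ that sends a set of sites to its set of out-neighbours permutes $\Sigma$, with lists regarded as sets.*
2. *The part of a list preceding a site $z$ depends only on $z$, and is empty for $z=o$. No list is a proper initial part of another.*
3. *There is a random trajectory $\sigma_1,\dots,\sigma_n$ of $S$ in $\Sigma$ for which the indicators of $o\in\sigma_t$ are independent fair bits at $N\ge n\psi_k(n,r)/(8k)$ fixed times, and zero at all other times.*

**Proof:** *The network.* We first use general parameters, since the network will be needed again. Let $q\ge2$ be an integer and put $m_i=q^{i-1}$. Take positive integers $p_1,\dots,p_k$ and, for $i<k$, positive integers $\ell_i,\gamma_i$ such that
$$r^{\ell_i}\ge q2^{m_{i+1}},\qquad(q-1)\gamma_i<p_{i+1}. \tag{3}$$
Fix injections $\kappa_i:\{0,1\}^{m_{i+1}}\times[q]\to[r]^{\ell_i}$. For each $u\in\{0,1\}^{m_i}$, level $i$ contains

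- the *stores* $[i,u,s]$, for $0\le s<p_i$;
- if $i<k$, the *wires* $\langle i,u,v\rangle$, for nonempty words $v$ over $[r]$ of length at most $\ell_i$.

When $v$ is empty, $\langle i,u,v\rangle$ means $[i,u,0]$. Write a word $u$ of length $m_{i+1}$ as $q$ consecutive blocks $u^1,\dots,u^q$ of length $m_i$. The arcs are
$$\begin{aligned}
[i,u,s]&\to[i,u,s+1] &&(s<p_i-1),\\
[k,u,p_k-1]&\to[k,u,0],\\
\langle i,u,vb\rangle&\to\langle i,u,v\rangle &&(b\in[r]),\\
[i+1,u,(j-1)\gamma_i]&\to\langle i,u^j,\kappa_i(u,j)\rangle &&(j\in[q]).
\end{aligned}$$
Call the last kind of arc a *launch*. A site entered by an arc of the third kind has indegree $r$. Every other site has indegree at most one, because $\kappa_i$ is injective. Put $o=[1,1,0]$.

Assume for now that $k\ge2$, and choose
$$\ell_i=\lceil2q^i/\log r\rceil,\qquad p_1=1,\qquad\gamma_i=\ell_i+p_i,\qquad p_{i+1}=1+q\gamma_i.$$
These values satisfy (3).

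*The lists.* We define a list $\sigma(z)$ ending in $z$, by induction on the level. If $z$ is a wire, a store of level 1, or a store with $s=0$, put $\sigma(z)=(z)$.

Otherwise $z=[i+1,u,(j-1)\gamma_i+s']$ for unique $j\in[q]$ and $s'\in[\gamma_i]$. The path within level $i$ that starts at $\langle i,u^j,\kappa_i(u,j)\rangle$ has $\ell_i$ wires followed by $p_i$ stores, so it has $\gamma_i$ sites. Let $z'$ be its $s'$th site, and put $\sigma(z)=(\sigma(z'),z)$.

Let $\Sigma$ consist of the lists $\sigma(z)$ with $z$ on level $k$. Property 2 is immediate.

Let $z^+$ denote the successor of $z$ on its own level. We claim that $S\sigma(z)=\sigma(z^+)$, where the right side is empty if there is no such successor. For lists of length one this follows directly from the arcs. For the others we use induction on the level.

- If $s'<\gamma_i$, then $z$ launches nothing, and both $z$ and $\sigma(z')$ advance one step.
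- If $s'=\gamma_i$, then $\sigma(z')$ disappears. For $j<q$, the site $z$ advances and launches block $j+1$. For $j=q$, it is a last store, so it disappears or, on level $k$, returns to $[k,u,0]$.

This proves the claim and property 1.

*The trajectory.* For each $u\in\{0,1\}^{m_k}$ we have obtained a cycle of length $p_k$. By induction on the level, a store of level 1 is occupied at exactly $m_k$ positions of this cycle. These positions do not depend on $u$, and the stores occupied there carry the bits of $u$ in order. Thus $o$ displays each bit of $u$ once and is otherwise empty.

Let $Q=\max\{\log r,(n\log r)^{1/k}\}$ and $q=\lfloor Q\rfloor+1\le2Q$. Then $p_k\ge q\ell_{k-1}\ge q^k/\log r\ge n$. Since $q\ge\log r$, we also have $\ell_i+1\le4q^i/\log r$, and hence
$$\frac{p_{i+1}}{m_{i+1}}\le\frac{p_i}{m_i}+\frac{\ell_i+1}{m_i}\le\frac{p_i}{m_i}+\frac{4q}{\log r}.$$
It follows that
$$\frac{m_k}{p_k}\ge\frac{\log r}{4kq}\ge\frac{\psi_k(n,r)}{8k}.$$
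Some window of $n$ consecutive positions of the cycle contains at least $nm_k/p_k$ display positions. Using this window and a uniformly random $u$ gives property 3.

For $k=1$, take $p_1=n$ and lists of length one. One bit is displayed in $n$ steps, and $\psi_1(n,r)=1/n$. □

Let $H^k$ be the following class. Its domain is the set of nonempty words over $\mathbb N$ of length at most $k$. For each such word, it contains the set of nonempty prefixes of that word.

No two points are shattered: incomparable words never lie in the same concept, and a word never lies in a concept without its prefixes. So $H^k$ has VC-dimension one. Its concepts have at most $k$ elements, and querying one letter at a time gives $\operatorname{rk}_B(H^k)\ge k$ for every $B$. Hence $\operatorname{Ldim}(H^k)=\rho(H^k)=k$.

**Theorem 6.** *For all $k\ge1$ and $r\ge2$ there is an $r$-local law $T$ such that, for every $n$,*
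$$\operatorname{Est}(H^k_n(T))\ge\frac{\psi_k(n,r)}{64k}.$$

**Proof:** Take disjoint copies of the networks of Lemma 5, one for each $n$, and delete the sites that occur in no list. Name the sites by natural numbers, leaving one number unused. Identify each site $z$ with the word formed by the initial part of a list up to and including $z$. By property 2 this is well defined, and every list becomes a concept of $H^k$.

Let $T$ act as $S$ on these words and give all other words the label 0. Apply Lemma 3 with $d=2$ and $s=1$, taking $Z$ to consist of an unused word and the site $o$ of the $n$th network. The bound obtained is $N/(8n)$. □

To run this network inside an arbitrary class, the law must produce the next concept at every point of $X$, including points that play no part in the simulation. The following lemma makes this possible. Its proof is in Appendix A.

A *prefix test* asks whether a word $a\in[B]^k$ begins with a given nonempty word. A *ladder* of length $B$ consists of concepts $g_1,\dots,g_B$ and points $z_1,\dots,z_B$ such that $g_i(z_j)=1$ exactly when $j\le i$.

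**Lemma 7.**

1. *Suppose that $\rho(F)=k$, with $1\le k<\infty$. There is a constant $c$ such that, for every $B$, the class $F$ contains a family $(f_a)_{a\in[B]^k}$ with the following properties.*
   - *For each word of length $i\in[k]$, there are at most $i$ points at which the values of $f_a$ determine whether $a$ begins with that word.*
   - *For each $x\in X$, there are at most $c$ prefix tests whose outcomes on $a$ determine $f_a(x)$.*
2. *Suppose that $F$ has finite VC-dimension and infinite Littlestone dimension. There is a constant $c$ such that, for every $B$, some ladder of length $B$ in $F$ has the property that $g_1(x),\dots,g_B(x)$ changes value at most $c$ times for every $x\in X$.*

**Theorem 8.** *For every infinite class $F$ there is an integer $r_0$ such that, for every $n$, some $r_0$-local law $T$ satisfies*
$$\operatorname{Est}(F_n(T))\ge\begin{cases}n^{-1/k}/(64k)&\text{if }\rho(F)=k<\infty,\\[2pt] 1/8&\text{if }\rho(F)=\infty.\end{cases}$$

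**Proof:** *Case 1: $\rho(F)=k<\infty$.* Take the network of Lemma 5 with $r=2$. Name its sites by elements of $[B]$, leaving one letter unused. Extend each $\sigma\in\Sigma$ to a word $a(\sigma)\in[B]^k$ by repeating its last letter.

By property 2, a prefix test on $a(\sigma)$ is either false throughout $\Sigma$ or equivalent to $z\in\sigma$, where $z$ is the last letter of the prefix. Conversely, each condition $z\in\sigma$ is either false throughout $\Sigma$ or equivalent to a prefix test.

Represent $\sigma$ by the concept $f_{a(\sigma)}$ of Lemma 7, and fix $x\in X$. The value $f_{a(S\sigma)}(x)$ is determined by at most $c$ conditions of the form $z\in S\sigma$. These are determined by at most $2c$ conditions of the form $z'\in\sigma$, and so by the values of $f_{a(\sigma)}$ at a fixed set of at most $2kc$ points. Extend this dependence arbitrarily to the patterns that do not occur. The result is a $2kc$-local law with $Tf_{a(\sigma)}=f_{a(S\sigma)}$ for all $\sigma\in\Sigma$.

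For each one-letter prefix, there is a point whose label is the outcome of the test or its negation. Let $Z$ consist of these points for $o$ and for the unused letter. Lemma 3 gives the bound, as in Theorem 6.

*Case 2: $\rho(F)=\infty$ and the VC-dimension is finite.* For each binary word of length $n$, choose a tent map orbit of length $n$ that realizes it, as in Theorem 4. List all points of these orbits as $\theta_1<\dots<\theta_{B-1}$. Represent $\theta_i$ by the concept $g_i$ of the ladder in Lemma 7.

A comparison of $\theta_i$ with a fixed real number is constant or can be read from one value of $g_i$. When $\theta$ and $\tau(\theta)$ are both listed, the representative of $\tau(\theta)$ has a label at $x$ that is determined by at most $c$ comparisons of $\tau(\theta)$ with fixed numbers. By (2), it is determined by at most $2c$ comparisons of $\theta$. So a $2c$-local law reproduces all the chosen orbits.

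Let $Z$ consist of the point that compares $\theta$ with $1/2$ and the point $z_B$, whose label is always 0. Lemma 3 applies with $d=2$, $s=1$ and $N=n$.

*Case 3: the VC-dimension is infinite.* Use the identity law and $2n$ shattered points with random labels. Lemma 3 with $s=n$ gives $1/4$. □

If the transfers in the network overlap, it displays bits at a constant rate for an exponentially long time. This gives a lower bound for slow walks.

**Theorem 9.** *For all integers $s\ge1$ and $k\ge2$ there are a finite class $F$ with $\operatorname{Ldim}(F)\le4sk$ and a 2-local law whose graph $G$ satisfies $\operatorname{Est}(F_n(G,1/s))\ge1/16$ for all $n\le s2^{k+1}$.*

**Proof:** Use the network with $q=r=2$ and $\ell_i=\gamma_i=p_i=2^{i+1}$. These values satisfy (3). Start from the set $\{[k,u,0]\}$.

From the first launch into level $i<k$ onwards, tokens enter that level exactly every $p_i$ steps, carrying consecutive blocks of $u$ in cyclic order. This holds for $i=k-1$ because $p_k=2p_{k-1}$. It passes to each lower level because a token of level $i+1$ makes two launches, $p_i=p_{i+1}/2$ steps apart.

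A token stays on level $i<k$ for $\ell_i+p_i=2p_i$ steps. So at most two sites on each level are ever occupied together. After a delay independent of $u$, the site $o$ displays the $2^{k-1}$ bits of $u$, one every four steps, and is empty in between.

Take the class of all sets reached in this way, and let $F$ be the product of $d=2s$ copies. Its concepts have at most $4sk$ elements. Choose the words $u$ independently and uniformly, start at the first display, and apply the law after every $s$ trials. Let $Z$ consist of the copies of $o$. For $n\le s2^{k+1}$, each bit is copied at most $s$ times and $N\ge nd/4$. Now apply Lemma 3. □

## 4. Prediction

The upper bounds hold for arbitrary sequences of points, and they allow the law to vary with time. In this section $T_1,\dots,T_{n-1}$ are known $r$-local laws with $r\ge2$, and $F_n$ consists of the sequences in $F^n$ with $f_{t+1}=T_tf_t$. We assume $k\ge1$.

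**Definition 10.** A class $V$ is *$(k,\beta)$-simple* if there is a *default function* $g$ with the following property. For each $x$, the class $\{f\in V:f(x)\ne g(x)\}$ has a deterministic online learner that makes at most $k-1$ mistakes when given a suitable string of $\beta$ advice bits. The target of this learner is fixed, and the advice may depend on the target and on the whole finite sequence of points.

**Lemma 11.**

1. *If $\operatorname{Ldim}(F)\le k$, then $F$ is $(k,0)$-simple.*
2. *If $\operatorname{rk}_B(F)\le k$, there is a finite set $X_0$ such that each class $F^y=\{f\in F:f|_{X_0}=y\}$ is $(k,kB)$-simple.*

The proof is in Appendix B.

Following Ben-David, Pál and Shalev-Shwartz (2009), we shall describe a concept by the positions at which an online learner errs on it. Looking $j$ trials ahead may involve $r^j$ values of the present concept, so one position can cost about $j\log r$ bits. The saving comes from choosing how far to look. Since there are at most $k-1$ mistakes, one of $k$ geometrically growing time scales contains none. Describing only the earlier mistakes then determines the labels for a much longer time.

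We state this for a more general game. In round $t$ the learner is shown a set $Q_t$ of at most $w$ points and a $(k,\beta)$-simple class $V_t$ containing $f_t$. It guesses $f_t|_{Q_t}$ and is then told the answer.

**Lemma 12.** *Let $q\ge2$ be a real number with $q^{k-1}\le n$. There is a deterministic learner for this game that errs in at most $2q^{k-1}$ rounds, given a suitable advice string of length at most*
$$A=2(\beta+1)q^{k-1}+\frac{4n\log(8wr)}q.$$
*The advice may depend on the whole play.*

**Proof:** Put $\lambda_i=nq^{i-k}$ for $i\in[k]$, so that $\lambda_1\ge1$ and $\lambda_k=n$. The learner guesses with the default function of $V_t$ until it errs. An error in round $t$ begins a *phase*. The learner now knows a point at which $f_t$ differs from the default. Definition 10 therefore supplies an online learner $L$ for a class containing $f_t$.

For each *lag* $j$ with $1\le j\le n-t$, the answer in round $t+j$ is a known function of the values of $f_t$ on a list of at most $wr^j$ points. This list can be formed as soon as $Q_{t+j}$ is shown. Concatenate the lists in order of lag, and choose $\beta$ bits with which $L$ makes at most $k-1$ mistakes on the resulting sequence.

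Let $j_l$ be the lag of the $l$th mistake, with $j_l=\infty$ if there is none. Since $j_k=\infty$, there is a least $i\in[k]$ with $j_i>\lambda_i$. Call $\lambda_i$ the *horizon* of the phase.

For $l<i$ we have $j_l\le\lambda_l$. The position of the $l$th mistake in the concatenated sequence is therefore at most $2wr^{\lambda_l}$. The advice for the phase consists of

- the $\beta$ bits for $L$;
- for each $l<i$, a 1 followed by that position, written in $\lceil\log(2wr^{\lambda_l})\rceil$ bits;
- a final 0.

The $l$th item takes at most $\log(8w)+\lambda_l\log r\le\lambda_l\log(8wr)$ bits. Since $\sum_{l<i}\lambda_l\le2\lambda_i/q$, the phase uses at most
$$\beta+1+\frac{2\lambda_i\log(8wr)}q \tag{4}$$
bits.

The learner simulates $L$, reversing its predictions at the listed positions and feeding the resulting labels back to it. Every mistake at lag at most $\lambda_i$ is listed. So the learner obtains the true values of $f_t$, and answers correctly, at all lags up to $\lfloor\lambda_i\rfloor$. The phase then ends, and the learner returns to the default functions.

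Each phase contains exactly one error, and there are no other errors. Counting its first round, each phase except possibly the last occupies more rounds than its horizon. The last horizon is at most $n$, so the horizons sum to at most $2n$. There are thus at most $2n/\lambda_1=2q^{k-1}$ phases. Summing (4) gives the bound on the advice. □

To remove the advice we use the Weighted Majority algorithm (Littlestone & Warmuth, 1994). Given $K$ experts, one of which makes at most $m$ mistakes, this deterministic algorithm makes at most $(m+\log K)/\log(4/3)$ mistakes.

**Theorem 13.**

1. *If $\operatorname{Ldim}(F)\le k$, some deterministic strategy makes at most $50n\psi_k(n,r)$ mistakes, for every $x\in X^n$ and $\bar f\in F_n$. Hence*
$$\operatorname{Pred}(F_n)\le50\,\psi_k(n,r).$$
2. *If $\rho(F)=k<\infty$, there is a constant $C$, depending only on $F$ and $r$, such that for all $n\ge2$,*
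$$\operatorname{Pred}(F_n)\le C\left(\frac{\log n}n\right)^{1/k}.$$

**Proof:** **1.** Put $q=(n\log r)^{1/k}$ and $M=q^{k-1}=n\log r/q$, so that $n\psi_k(n,r)=\min\{n,M\}$. If $M\ge n/50$ there is nothing to prove. Otherwise $q\ge2$ and $q^{k-1}\le n$.

Apply Lemma 12 with $Q_t=\{x_t\}$, $V_t=F$, $w=1$ and $\beta=0$. Since $\log(8r)\le4\log r$, we have $A\le18M$. Use one expert for each advice string of length $\lfloor A\rfloor$, letting it predict 0 if its simulation breaks down. Some expert makes at most $2M$ mistakes. Weighted Majority therefore makes at most $20M/\log(4/3)<50M$.

**2.** Choose $B$ with $\operatorname{rk}_B(F)=k$, and take $X_0$ from Lemma 11. Let $V_t=F^y$ for $y=f_t|_{X_0}$. Let $Q_t$ contain $x_t$ and, for $t<n$, all points that $T_t$ reads to compute the labels on $X_0$. Then $w=1+r|X_0|$ and $\beta=kB$ are constants, and the answer in round $t$ determines $V_{t+1}$.

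An expert is specified by $f_1|_{X_0}$, an advice string, and a list of at most $2q^{k-1}$ rounds with the answers for those rounds. It runs the learner of Lemma 12, treats the learner's guess as the answer in every unlisted round, and predicts the value that the answer gives to $x_t$. It needs no information beyond the points seen so far.

For every $x$ and $\bar f$, some expert makes no mistakes. The number $K$ of experts satisfies
$$\log K\le|X_0|+A+2q^{k-1}\bigl(w+\log(n+1)\bigr).$$
Take $q=(n/\log n)^{1/k}$, which is admissible for large $n$. Then $q^{k-1}\log n=n/q$, so Weighted Majority makes $O(n/q)$ mistakes. Increasing $C$ covers the remaining values of $n$. □

Together with Theorems 6 and 8, this proves the first two results of the introduction.

For slow walks we use Theorem 2 of Bartlett et al. (2000), which our counterexample does not affect. It implies the following. If $n\ge6/\epsilon$ and $|F_{n|x}|\le K$ for all $x$, then the probability that some legal sequence agrees with the sample and has error at least $\epsilon$ is less than $2^{1-n\epsilon/2}K^2$.

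**Theorem 14.** *There is an absolute constant $C$ for which the following holds. Let $\operatorname{Ldim}(F)\le k$, and let $G$ be a graph on $F$ in which every edge has the form $(f,Tf)$ for one of $O$ given $r$-local laws. Suppose that $0<\epsilon,\delta<1$ and $0<\Delta<1/2$, and that (1) holds. Then every consistent algorithm $(\epsilon,\delta)$-estimates $F_n(G,\Delta)$ whenever*
$$n\ge\left(\frac{C\log r\,\log(2/\epsilon)}\epsilon\right)^k+\frac8\epsilon\log\frac2\delta.$$

**Proof:** Number the laws $1,\dots,O$, and let 0 denote the identity. Given a legal sequence, write down for each $t<n$ the laws along a shortest path from $f_t$ to $f_{t+1}$, followed by a 0. Pad the resulting word with zeros to length $2n-1$. It has at most $\Delta n$ nonzero letters.

We use the bound $\sum_{i\le m}\binom Ni\le(eN/m)^m$, valid for real $0<m\le N$. By this bound and (1), the number of possible words is at most
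$$(2eO/\Delta)^{\Delta n}\le2^{n\epsilon/8}.$$

Fix one word. It specifies the laws of a trajectory of length $2n$ in $F$, and the positions of $f_1,\dots,f_n$ in that trajectory. Place $x_1,\dots,x_n$ at those positions and a fixed point at the others. By Theorem 13, a deterministic strategy makes at most $2n\mu$ mistakes on every such trajectory, where
$$\mu=\frac{50\epsilon}{C\log(2/\epsilon)}\ge50\,n^{-1/k}\log r\geq 50\,\psi_k(2n,r).$$
The positions of the mistakes determine the labels. So this word accounts for at most $(e/\mu)^{2n\mu}$ label sequences, which is at most $2^{n\epsilon/16}$ if $C$ is large enough.

We may therefore take $K=2^{3n\epsilon/16}$. The failure probability is less than $2^{1-n\epsilon/8}\le\delta$. □

For example, $\epsilon=\delta=1/32$, $\Delta=2^{-12}$ and $O=1$ satisfy (1). With these values and $r=2$, Theorems 9 and 14 show that the worst-case sample size for Littlestone dimension $k$ is $2^{\Theta(k)}$.

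## Appendix A: Proof of Lemma 7

The proof is a finite version of the extraction of indiscernibles in model theory. We use Ramsey's theorem, together with the fact that a class has infinite Littlestone dimension if and only if it has ladders of every length (Shelah, 1990; see Alon, Livni, Malliaris, & Moran, 2019).

The *type* of a tuple $(g_1,\dots,g_m)$ of concepts is the set $\{(g_1(x),\dots,g_m(x)):x\in X\}$. For each $m$ there are finitely many types.

**Proof of part 2:** This argument is standard. Let $d$ be the VC-dimension and put $m=2^{d+1}$. By Ramsey's theorem, there is a ladder of length $B$ whose increasing $m$-tuples of concepts all have the same type.

Suppose that some sequence $g_1(x),\dots,g_B(x)$ changes value at least $2m$ times. Then it contains every binary word of length $m$ as a subsequence, so the common type is $\{0,1\}^m$. Index one such tuple by the subsets of $[d+1]$. For each $j\in[d+1]$, some point is labelled 1 by exactly those concepts whose index contains $j$. These $d+1$ points are shattered, a contradiction. So $c=2m$ suffices. □

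**Proof of part 1:** Fix $D$ such that $F$ has no ladder of length $D$. Regard a family $(f_a)$ as the leaves of a tree. For an internal node $u$, let $J_b(u,x)$ be the set of children of $u$ whose subtrees contain a leaf with $f_a(x)=b$. Call the tree *good* if the following hold at every internal node $u$.

(i) For each child, there is a point at which all leaves below that child take one value and all other leaves below $u$ take the opposite value.

(ii) For every $x$, one of $J_0(u,x)$ and $J_1(u,x)$ has fewer than $2D$ elements.

A good tree has both required properties. By (i), a prefix can be tested with one point for each letter. By (ii), $f_a(x)$ is constant outside fewer than $2D$ subtrees of the root, and the same holds recursively inside each of them. So $c=\sum_{i=1}^k(2D)^i$ tests determine $f_a(x)$. Goodness is preserved by *pruning*, that is, by keeping only some of the children at each node.

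We need a pigeonhole fact. Fix a number of trees, their depth, a number of colours and a target branching $B$. If the trees have sufficiently large branching, then every colouring of the product of their leaf sets is constant on the product of the leaf sets of some $B$-ary prunings.

For one tree, work upwards from the leaves, giving each node a colour shared by $B$ of its children. For several trees, first prune all but the last to a fixed branching that suffices by induction. Colour each leaf of the last tree by the colouring that it induces on the product of the others. Apply the one-tree case, and then the induction hypothesis.

We now prove the following by induction on $k$. For every $B$ there is an $N$ such that each $V\subseteq F$ with $\operatorname{rk}_N(V)\ge k$ contains a good $B$-ary tree of depth $k$. This implies part 1, and it is trivial for $k=0$.

For the induction step, choose numbers in the following order.

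- Put $B_1=2D(B+1)$.
- Choose $B_2$ so that every colouring of the $2D$-element subsets of $[B_2]$ by types of $2D$-tuples has a homogeneous set of size $B_1$.
- Let $B_3$ be a branching that suffices in the pigeonhole fact for $B_2$ trees of depth $k-1$, with the types of $B_2$-tuples as colours.
- Choose $N\ge B_2$ large enough for the induction hypothesis with branching $B_3$.

Take the first $B_2$ entries $(x_j,y_j)$ of a list witnessing $\operatorname{rk}_N(V)\ge k$. Each $V_j$ contains a good $B_3$-ary tree of depth $k-1$. Prune these to $B$-ary trees so that the type of a tuple with one leaf from each tree does not depend on the leaves chosen. Every set of $2D$ trees then has a well-defined type. Keep $B_1$ trees on which this type is constant, and attach them, in order, to a new root. It remains to arrange (i) and (ii) at this root.

*Condition (ii).* Suppose that for some $x$ both $J_0$ and $J_1$ have at least $2D$ elements. Choose $b$ so that the $D$th element of $J_b$ is no later than the $D$th element of $J_{1-b}$. The first $D$ elements of $J_b$ then precede the last $D$ elements of $J_{1-b}$. So the common type contains the word consisting of $D$ copies of $b$ followed by $D$ copies of $1-b$.

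Choose leaves $g_1,\dots,g_{3D}$, one from each of the first $3D$ trees. For each $0\le s\le D$, some point $z_s$ realizes that word on $(g_{s+1},\dots,g_{s+2D})$. Then, for $i\in[D]$,
$$g_{D+i}(z_s)=b\iff i\le s.$$
If $b=0$, the points $z_0,\dots,z_{D-1}$ give a ladder of length $D$. If $b=1$, the points $z_1,\dots,z_D$ give one after both orders are reversed. This contradicts the choice of $D$.

*Condition (i).* Call every child except the last $2D$ a candidate. For a candidate $j$, all leaves below $j$ have value $1-y_j$ at $x_j$, and all leaves below later children have value $y_j$. By (ii), the set $E_j=J_{1-y_j}(\text{root},x_j)$ has fewer than $2D$ elements. It contains $j$ and no later child.

Repeatedly select the last remaining candidate $j$ and remove $E_j$ from the candidates. There are $2DB$ candidates initially, so we can select $B$ of them. For each selected $j$, the set $E_j$ contains no other selected child. Keeping only the selected children gives (i) and preserves (ii). □

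## Appendix B: Proof of Lemma 11

**Proof:** **1.** This is the argument of Littlestone (1988). At each $x$, at least one of the two classes $\{f\in F:f(x)=b\}$ has Littlestone dimension at most $k-1$. Let $g(x)$ be the other label.

**2.** Throughout, rank means $\operatorname{rk}_B$. Call $x$ a *tie* for a nonempty class $U$ if both classes $\{f\in U:f(x)=b\}$ have the same rank as $U$.

In any sequence of successive restrictions, fewer than $B$ restrictions are made at ties while the rank has a given value $l$. Otherwise, list $B$ of these ties with the labels that were kept, and let $V$ be the class just before the first of them. Each $V_j$ in Definition 2 contains the side discarded at the $j$th tie, which has rank $l$. Then $V$ has rank at least $l+1$, a contradiction.

It follows that every class of rank at most $k-1$ can be learned with $k-1$ mistakes and $kB$ advice bits. The learner maintains the class of concepts consistent with the examples. At a tie it reads the label from the advice. Otherwise it predicts a label whose side has maximal rank. Each mistake lowers the rank, and the rank never falls below zero. There are fewer than $B$ ties at each of the $k$ possible ranks.

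Now split $F$ recursively, dividing a class at a tie whenever it has rank $k$ and has a tie. The resulting binary tree has depth less than $B$. Let $X_0$ be the finite set of points used. Each $F^y$ is contained in a leaf class $U$, and at every $x$ at least one side of $U$ has rank at most $k-1$. Let $g(x)$ be the other label. This default function shows that $F^y$ is $(k,kB)$-simple. □

The same learner shows that a class of rank $k$ reaches at most $2^{(k+1)B}(m+1)^k$ leaves of any decision tree of depth $m$. Conversely, if $\operatorname{rk}_B(F)\ge k$, then $F$ reaches at least $B^k$ leaves of some tree of depth $kB$. So Definition 2 agrees with Bhaskar's definition of thicket density.

## References

Aggarwal, A., Chandra, A. K., & Snir, M. (1987). Hierarchical memory with block transfer. In *Proceedings of the 28th Symposium on Foundations of Computer Science*.

Alon, N., Livni, R., Malliaris, M., & Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st Symposium on Theory of Computing*.

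Bartlett, P. L., Ben-David, S., & Kulkarni, S. R. (2000). Learning changing concepts by exploiting the structure of change. *Machine Learning, 41*, 153–174.

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. In *Proceedings of the 22nd Conference on Learning Theory*.

Bhaskar, S. (2021). Thicket density. *Journal of Symbolic Logic, 86*(1). Earlier version: arXiv:1702.03956.

Hanneke, S., Kanade, V., & Yang, L. (2015). Learning with a drifting target concept. In *Proceedings of the 26th International Conference on Algorithmic Learning Theory*. arXiv:1505.05215.

Helmbold, D. P., & Long, P. M. (1994). Tracking drifting concepts by minimizing disagreements. *Machine Learning, 14*, 27–45.

Lalley, S. P., & Nobel, A. B. (2006). Denoising deterministic time series. *Dynamics of Partial Differential Equations, 3*(4).

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*, 285–318.

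Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation, 108*, 212–261.

McGoff, K., & Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Annals of Statistics, 48*(4). arXiv:1611.06173.

Raman, V., Subedi, U., & Tewari, A. (2025). The complexity of sequential prediction in dynamical systems. In *Learning for Dynamics and Control*. arXiv:2402.06614.

Shelah, S. (1990). *Classification Theory and the Number of Non-Isomorphic Models* (2nd ed.). North-Holland.
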